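# Varying coefficient models with randomly censored data and no truncation: when smooth backfitting keeps its oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, El Ghouch and Van Keilegom proved asymptotic normality of a smooth backfitting estimator built on Kaplan–Meier synthetic responses, for a bounded response function that is truncated inside the support of the data. We study the same estimator without truncation, keeping their assumptions on the censoring mechanism and the design. For local linear fitting, the normal limit holds at a point under two conditions on the synthetic response multiplied by the covariates: a Lindeberg-type second moment condition at that point, and a global tail of order $o(t^{-5/3})$. A finite overall second moment alone gives the limit at almost every point. A finite local variance is necessary at almost every point. The tail condition cannot be weakened, since in a family of models it is necessary and sufficient for the oracle property. Backfitting within a slab removes the influence of tails outside the slab. For a local power tail of index in $(1,2)$, and under two further tail conditions, we obtain a stable limit, whose rate is minimax for mean regression under Pareto censoring.

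**Keywords:** Smooth backfitting, synthetic data, random right censoring, oracle property, heavy tails, stable limit

**AMS 2000 subject classifications:** 62G08; 62N01

## 1 Introduction and model

Regression models with many covariates need some structure if they are to be estimated accurately. The varying coefficient model of Hastie and Tibshirani [1993] provides such a structure while allowing nonlinear interactions. For a response $Y$, a known function $\phi$ and covariates $\mathbf U=(\mathbf X,\mathbf Z)\in[0,1]^d\times\mathbb R^d$, it states that

$$m(\mathbf U)=E\{\phi(Y)\mid\mathbf U\}=Z_1\alpha_1(X_1)+\dots+Z_d\alpha_d(X_d).\tag{1}$$

Lee et al. [2012] estimated this model by the smooth backfitting (SBF) method of Mammen et al. [1999]. They established the oracle property: each $\alpha_j$ is estimated as well as if the other coefficient functions were known.

Yang et al. [2014] extended this result to a right censored $Y$ by applying SBF to the synthetic responses of Koul et al. [1981]. Their main result, Theorem 2 in the discussion paper version, is a normal limit at the rate $n^{-2/5}$. It requires $\phi$ to be bounded and to vanish beyond a point $\tau_0$ strictly inside the support of the observed times. This excludes ordinary mean regression. Replacing $Y$ by $YI(Y\le\tau_0)$ changes the target, and in general it also destroys the structure (1).

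Bounded inverse censoring weights are a common assumption in related work. Examples are the marginal integration estimator of Debbarh and Viallon [2006] and the oracle theory for doubly robust pseudo-outcomes of Sandqvist [2024]. Results over the whole support are available for the Kaplan–Meier estimator and its integrals; see Gill [1983], Stute [1995] and Akritas [2000]. Lopez and Patilea [2009] used Kaplan–Meier weights in kernel-based tests under integrability conditions in the style of Stute. For uncensored data, Peng and Yao [2004] studied univariate smoothers with infinite error variance. We know of no corresponding theory for SBF.

In this paper we remove the truncation. Two separate conditions take its place. One is a variance condition at the point of estimation. The other reflects the fact that SBF gives every observation a weight of order $1/n$, however distant it is. Large synthetic responses far from the point are harmless if their tail is $o(t^{-5/3})$, and they can destroy the oracle property otherwise. We show in what sense each condition is necessary, how the second can be localized, and what happens when the variance is infinite with a power tail.

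Section 2 gives two finite-sample bounds for the synthetic responses. Section 3 contains the main results for local linear fitting, and Section 4 extends them to local polynomials. Section 5 treats infinite variance. Section 6 is a discussion, and all proofs are in the Appendix.

## 2 Transformation of data

We observe independent copies $(T_i,\delta_i,\mathbf U_i)$, $i=1,\dots,n$, of $(T,\delta,\mathbf U)$, where $T=Y\wedge C$ and $\delta=I(Y\le C)$. Let $G$ be the distribution function of $C$, and put $\bar G=1-G$ and $\bar H(t)=P(T\ge t)$. The following assumptions hold throughout.

**(A1)** $Y$ and $C$ are independent, and $G$ is continuous.

**(A2)** $P(Y\le C\mid\mathbf U,Y)=P(Y\le C\mid Y)$.

**(A3)** $\phi(Y)=0$ almost surely on $\{\bar G(Y)=0\}$, and $E\{(1+|\mathbf Z|)|\phi(Y)|\mid\mathbf X=\mathbf x\}$ is bounded.

The first two are assumed in the main theorem of Yang et al. [2014]. The third replaces their truncation. With $\hat G$ the Kaplan–Meier estimator of $G$, the synthetic responses are

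$$Y_i^G=\frac{\delta_i\phi(T_i)}{\bar G(T_i)},\qquad Y_i^{\hat G}=\frac{\delta_i\phi(T_i)}{1-\hat G(T_i-)}.$$

We have $E(Y^G\mid\mathbf U)=m(\mathbf U)$, and we write $\varepsilon=Y^G-m(\mathbf U)$.

Without truncation, $\sup|\hat G-G|$ no longer controls $Y_i^{\hat G}-Y_i^G$. We use a leave-one-out representation instead. Let $R_{-i}(t)=\sum_{l\ne i}I(T_l\ge t)$, $N_{-i}(t)=\sum_{l\ne i}I(T_l\le t,\delta_l=0)$ and

$$V_i(t)=\bar G(t)\prod_{u\le t}\Big\{1+\frac{\Delta N_{-i}(u)}{R_{-i}(u)}\Big\}.$$

Since $G$ is continuous, no censored time is tied with another observation. Hence $Y_i^{\hat G}=Y_i^GV_i(T_i)$ almost surely, and the process $V_i$ is independent of the $i$th observation. A product of this form also appears in the modified Kaplan–Meier estimator of Bitouzé et al. [1999].

**Lemma 1.** *If $\bar H(t)>0$, then*

$$EV_i(t)^2\le2,\qquad 0\le1-EV_i(t)\le\frac2{n\bar H(t)},\qquad E\{V_i(t)-1\}^2\le\min\Big\{3,\frac{14}{n\bar H(t)}\Big\}.$$

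**Lemma 2.** *For a measurable function $w=w(\mathbf U,T)$, let $D_n(w)=n^{-1}\sum_iw(\mathbf U_i,T_i)(Y_i^{\hat G}-Y_i^G)$, and put $\omega_n=\min[1,\{n\bar H(T)\}^{-1/2}]$. Then*

*(a) $E|w(\mathbf U_1,T_1)(Y_1^{\hat G}-Y_1^G)|\le4E(|wY^G|\omega_n)$;*

*(b) $E|D_n(w)|\le10\,n^{-1/2}\{E(wY^G)^2\}^{1/2}$.*

Part (b) involves the moment used by Akritas [2000] for a fixed integrand. We need a finite-sample form because our weights change with $n$.

## 3 Estimation method with local linear fitting

We write the formulas for an odd polynomial degree $p$, with $s=p+1$. In the theorems of this section $p=1$.

### 3.1 Smooth backfitting when $G$ is known

Let $\mathbf v(t)=(1,t,\dots,t^p)^\top$ and $\mathbf v_{ij}(x)=\mathbf v\{(X_{ij}-x)/h_j\}$. For $x\in[0,1]$ let

$$K_{ij}(x)=\frac{K\{(x-X_{ij})/h_j\}}{\int_0^1K\{(u-X_{ij})/h_j\}\,du}.$$

For responses $y_1,\dots,y_n$, the SBF estimator minimizes

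$$\int_{[0,1]^d}\frac1n\sum_{i=1}^n\Big\{y_i-\sum_{j=1}^dZ_{ij}\mathbf v_{ij}(x_j)^\top\mathbf g_j(x_j)\Big\}^2\prod_{j=1}^dK_{ij}(x_j)\,d\mathbf x.$$

Its normal equations are

$$\hat{\mathbf Q}_j(x)\mathbf g_j(x)+\sum_{k\ne j}\int_0^1\hat{\mathbf Q}_{jk}(x,u)\mathbf g_k(u)\,du=\frac1n\sum_i\mathbf v_{ij}(x)K_{ij}(x)Z_{ij}y_i,\tag{2}$$

where

$$\hat{\mathbf Q}_j(x)=\frac1n\sum_i\mathbf v_{ij}(x)\mathbf v_{ij}(x)^\top K_{ij}(x)Z_{ij}^2,\qquad \hat{\mathbf Q}_{jk}(x,u)=\frac1n\sum_i\mathbf v_{ij}(x)\mathbf v_{ik}(u)^\top K_{ij}(x)K_{ik}(u)Z_{ij}Z_{ik}.$$

The function $\mathbf g_j$ estimates $\boldsymbol\alpha_j=(h_j^k\alpha_j^{(k)}/k!)_{k=0}^p$.

**Assumption B**

**(B1)** $E(\mathbf Z\mathbf Z^\top\mid\mathbf X=\mathbf x)$ is continuous, with eigenvalues bounded away from zero.

**(B2)** $E(|\mathbf Z|^4\mid\mathbf X=\mathbf x)$ is bounded.

**(B3)** $\mathbf X$ has a continuous, strictly positive density on $[0,1]^d$.

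**(B4)** $K$ is a symmetric Lipschitz density supported on $[-1,1]$.

**(B5)** All $h_j$ are of a common order $h$, with $h\to0$ and $nh^4\to\infty$.

**(B6)** Each $\alpha_j$ is $s$ times continuously differentiable on $[0,1]$.

Let $f_j$ be the density of $X_j$, and put $q_j(x)=f_j(x)E(Z_j^2\mid X_j=x)$. Define

$$\boldsymbol\Omega_1=\int\mathbf v\mathbf v^\top K,\quad\boldsymbol\Omega_2=\int\mathbf v\mathbf v^\top K^2,\quad\boldsymbol\eta=\int t^s\mathbf v(t)K(t)\,dt,\quad\boldsymbol\beta_j(x)=\frac{\alpha_j^{(s)}(x)}{s!}\boldsymbol\Omega_1^{-1}\boldsymbol\eta.$$

**Lemma 3.** *Assume (B) and fix $x_j\in(0,1)$. There are a constant $C_0$ and events $E_n$, determined by the covariates and with $P(E_n)\to1$, on which (2) has a unique solution for all responses, and*

$$\mathbf g_j(x_j)=\sum_i(\mathbf a_i+\mathbf b_i)y_i,\qquad\mathbf a_i=n^{-1}\hat{\mathbf Q}_j(x_j)^{-1}\mathbf v_{ij}(x_j)K_{ij}(x_j)Z_{ij},\qquad|\mathbf b_i|\le C_0|\mathbf Z_i|/n.$$

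*The $\mathbf b_i$ depend only on the covariates, and constant coefficient functions are reproduced exactly. Moreover,*

$$\sum_i(\mathbf a_i+\mathbf b_i)m(\mathbf U_i)=\boldsymbol\alpha_j(x_j)+h_j^s\boldsymbol\beta_j(x_j)+o_p(h^s).$$

Our benchmark is the oracle that knows both $G$ and the other coefficient functions:

$$\hat{\boldsymbol\alpha}_j^{\rm or}(x_j)=\sum_i\mathbf a_i\Big\{Y_i^G-\sum_{k\ne j}Z_{ik}\alpha_k(X_{ik})\Big\}=\boldsymbol\alpha_j(x_j)+h_j^s\boldsymbol\beta_j(x_j)+\sum_i\mathbf a_i\varepsilon_i+o_p(h^s).\tag{3}$$

The second equality is Lemma 3 with $d=1$.

### 3.2 Smooth backfitting when $G$ is unknown

Let $\hat{\boldsymbol\alpha}_j$ solve (2) with $y_i=Y_i^{\hat G}$, and let $\hat\alpha_j$ be its first coordinate. This is the estimator of Yang et al. [2014]. Lemma 3 gives

$$\hat{\boldsymbol\alpha}_j(x_j)-\hat{\boldsymbol\alpha}_j^{\rm or}(x_j)=\sum_i\mathbf a_i(Y_i^{\hat G}-Y_i^G)+\sum_i\mathbf b_i\{Y_i^{\hat G}-m(\mathbf U_i)\}+o_p(h^s).\tag{4}$$

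The first sum is local. The second involves the whole sample, and its size is governed by $\xi=|\mathbf Z||Y^G|$.

**Lemma 4.** *Assume (B) and let $1<\kappa<2$. If $P(\xi>t)=O(t^{-\kappa})$, the second sum in (4) is $O_p(n^{1/\kappa-1})$. The same holds with $o$ and $o_p$ in place of $O$ and $O_p$.*

#### 3.2.1 Asymptotic distribution of the estimator

Define the $[0,\infty]$-valued functions

$$\sigma_j^2(x)=E(Z_j^2\varepsilon^2\mid X_j=x),\qquad\vartheta_j(x)=E\{(Z_jY^G)^2\mid X_j=x\}=E\Big\{\frac{Z_j^2\phi(Y)^2}{\bar G(Y)}\Bigm|X_j=x\Big\}.$$

By (B2) their difference $E\{Z_j^2m(\mathbf U)^2\mid X_j=x\}$ is bounded, so they are finite at the same points. Let $\mathcal E_c=\{|Z_j\phi(T)|>c\bar G(T)\text{ or }\bar H(T)<1/c\}$.

**Assumption C**

**(C1)** $\sigma_j^2(x_j)<\infty$, $x_j$ is a Lebesgue point of $\sigma_j^2$, and

$$\lim_{c\to\infty}\limsup_{u\downarrow0}E\big\{(Z_jY^G)^2I(\mathcal E_c)\bigm||X_j-x_j|\le u\big\}=0.$$

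**(C2)** $t^{5/3}P(\xi>t)\to0$ as $t\to\infty$.

**Theorem 1.** *Assume (B) and (C2), and let $n^{1/5}h_k\to\lambda_k\in(0,\infty)$ for all $k$. If (C1) holds at $x_j\in(0,1)$, then*

$$\hat{\boldsymbol\alpha}_j(x_j)-\hat{\boldsymbol\alpha}_j^{\rm or}(x_j)=o_p(n^{-2/5}),\tag{5}$$

$$n^{2/5}\{\hat{\boldsymbol\alpha}_j(x_j)-\boldsymbol\alpha_j(x_j)\}\xrightarrow{d}N\Big(\lambda_j^2\boldsymbol\beta_j(x_j),\ \frac{f_j(x_j)\sigma_j^2(x_j)}{\lambda_jq_j(x_j)^2}\boldsymbol\Omega_1^{-1}\boldsymbol\Omega_2\boldsymbol\Omega_1^{-1}\Big).\tag{6}$$

*The estimators of different components for which (C1) holds are asymptotically independent.*

Under the assumptions of Yang et al. [2014], $Y^G$ is bounded and vanishes for $T>\tau_0$, and $\sigma_j^2$ is continuous. Then (A3), (C1) and (C2) hold. Thus Theorem 1 contains their Theorem 2, when their smoothness assumption on $\alpha_j$ is read on the closed interval.

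The next result shows that the local variance must be finite. Call $x_j$ a *continuity point* if the conditional law of $((X_k)_{k\ne j},\mathbf Z,T,\delta)$ given $X_j=x$ is continuous in total variation at $x=x_j$.

**Theorem 2.** *Assume (B). For almost every $x_j$ with $\vartheta_j(x_j)=\infty$, and for every continuity point $x_j\in(0,1)$ with $\vartheta_j(x_j)=\infty$,*

$$\sup_{a\in\mathbb R}P\{(nh_j)^{1/2}|\hat\alpha_j(x_j)-a|\le M\}\to0\qquad\text{for every }M.$$

**Corollary 1.** *Assume (B), with bandwidths as in Theorem 1.*

*(i) If $E\{|\mathbf Z|^2\phi(Y)^2/\bar G(Y)\}<\infty$, then (5) and (6) hold for every $j$ at almost every $x_j$.*

*(ii) Assume (C2). Let $x_j\in(0,1)$ be a continuity point at which $\vartheta_j$ is continuous as a map into $[0,\infty]$. Then $\hat\alpha_j(x_j)-\alpha_j(x_j)=O_p(n^{-2/5})$ if and only if $\vartheta_j(x_j)<\infty$, and in that case (5) and (6) hold.*

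**Remark 1.** Let $\mathbf Z$ be bounded and $\phi(y)=y$. Let $Y$ given $\mathbf U$ be exponential with mean $m(\mathbf U)$, and let $C$ be independent and exponential with mean $\mu$. For $\kappa>1$, $E\{(Y^G)^\kappa\mid\mathbf U\}$ is finite exactly when $(\kappa-1)m(\mathbf U)<\mu$. Hence (C2) holds if $\sup m<3\mu/2$. In that case (6) holds at almost every point of any interval of $x_j$-values over which $\sup m<\mu$, even though $Y^G$ may have infinite variance overall.

#### 3.2.2 The influence of distant observations

Condition (C2) concerns observations that the oracle never uses. It nevertheless cannot be weakened.

**Theorem 3.** *Let the design satisfy (B1)–(B3), with $\mathbf Z$ bounded, $Z_1\equiv1$, and $E(Z_k\mid X_1=x_1)\ne0$ for some $k\ne1$, where $x_1\in(0,1)$. Take the kernel and bandwidths as in Theorem 1. Then the following holds for all sufficiently small $\rho>0$.*

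*Let $C$ be independent of $(\mathbf U,Y)$. Given $\mathbf U$, let $Y$ have law $F_0$ if $|X_1-x_1|\le\rho$ and law $F_1$ otherwise. Here $\phi,G,F_0,F_1$ are arbitrary, subject to (A1), (A3), $\int\phi\,dF_0=\int\phi\,dF_1$ and $\int\phi^2/\bar G\,dF_0<\infty$. Then (1) holds, (C1) holds at $x_1$, and:*

*(i) the oracle property (5) holds at $x_1$ if and only if (C2) holds;*

*(ii) if $\limsup_{t\to\infty}t^{5/3}P(\xi>t)=\infty$, then $n^{2/5}\{\hat\alpha_1(x_1)-\alpha_1(x_1)\}$ is not tight.*

**Remark 2.** Censoring alone can cause this failure. Take $\phi(y)=y$, $C$ uniform on $[0,1]$, $1-F_1(y)=(1-y)^a$ on $[0,1]$, and $F_0$ the point mass at $1/(1+a)$. The response is bounded and the regression function is constant. Under $F_1$,

$$P(Y^G>t)=\frac a{1+a}(1+t)^{-1-a}.$$

So the oracle property holds exactly when $a>2/3$, and the rate $n^{-2/5}$ is lost when $a<2/3$.

There is a simple remedy. Fix an interval $J\subset[0,1]$ with $x_j$ in its interior. Compute the $Y_i^{\hat G}$ from the full sample, but backfit only the observations with $X_{ij}\in J$, integrating and normalizing the $j$th kernel over $J$. We call the result the *slab estimator*.

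**Theorem 4.** *For the slab estimator of $\boldsymbol\alpha_j(x_j)$, the conclusions (5) and (6) of Theorem 1, Theorem 2 and Corollary 1(ii) hold with $\xi I(X_j\in J)$ in place of $\xi$ in (C2). The bias and variance are unchanged. In particular, if $E\{\xi^2I(X_j\in J)\}<\infty$, then (5) and (6) hold at almost every $x_j\in J$, with no moment condition outside the slab beyond (A3).*

## 4 Extension to local polynomial fitting

A higher degree gives a faster rate, so distant observations must be controlled more tightly. Put

$$r_n=n^{-s/(2s+1)},\qquad\kappa_s=\frac{2s+1}{s+1}.$$

**Theorem 5.** *For every odd $p$, Theorems 1–4 and Corollary 1 hold with $n^{1/(2s+1)}h_k\to\lambda_k$, with $r_n$ in place of $n^{-2/5}$, with $\kappa_s$ in place of $5/3$, and with $\lambda_j^s$ in place of $\lambda_j^2$ in (6).*

The exponent $\kappa_s$ solves $n^{1/\kappa_s-1}=r_n$. It is smaller than 2 for every degree.

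## 5 Synthetic responses with infinite variance

We now consider points at which the variance is infinite. Let $1<\kappa_0<2$, and put

$$\theta=1-1/\kappa_0,\qquad r=\frac{s\theta}{s+\theta}.$$

**Assumption D**

**(D1)** $t^{\kappa_0}P(\pm Z_jY^G>t\mid X_j=x)\to c_\pm$ as $t\to\infty$ and $x\to x_j$ jointly, where $c_++c_->0$.

**(D2)** $nP\{|X_j-x_j|\le h_j,\ \delta=1,\ n\bar H(T)\le M\}\to0$ for every $M$.

**(D3)** $t^{1/(1-r)}P(\xi>t)\to0$ as $t\to\infty$.

Condition (D2) says that the few largest observations do not concentrate in the shrinking window. It holds if $\sup_yP(|X_j-x_j|\le h_j\mid Y=y)\to0$. Condition (D3) permits a heavier tail elsewhere, because $1/(1-r)<\kappa_0$.

**Theorem 6.** *Let $p$ be odd and $x_j\in(0,1)$. Assume (B) and (D), and let $n^{\theta/(s+\theta)}h_k\to\lambda_k\in(0,\infty)$ for all $k$. Then $\hat{\boldsymbol\alpha}_j(x_j)-\hat{\boldsymbol\alpha}_j^{\rm or}(x_j)=o_p(n^{-r})$, and*

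$$n^r\{\hat{\boldsymbol\alpha}_j(x_j)-\boldsymbol\alpha_j(x_j)\}\xrightarrow{d}\lambda_j^s\boldsymbol\beta_j(x_j)+\lambda_j^{-\theta}q_j(x_j)^{-1}\boldsymbol\Omega_1^{-1}\mathbf S.$$

*Here $\mathbf S$ is the centred $\kappa_0$-stable vector with*

$$\log Ee^{\mathrm i\mathbf u^\top\mathbf S}=f_j(x_j)\int_{-1}^1\!\int\chi\{y\,\mathbf u^\top\mathbf v(t)K(t)\}\,\nu(dy)\,dt,$$

*where $\chi(y)=e^{\mathrm iy}-1-\mathrm iy$, $\nu(y,\infty)=c_+y^{-\kappa_0}$ and $\nu(-\infty,-y)=c_-y^{-\kappa_0}$ for $y>0$. For the slab estimator, (D3) is needed only for $\xi I(X_j\in J)$.*

In the following setting no estimator has a better rate. The lower bound adapts the usual two-point argument for heavy-tailed means; see Devroye et al. [2016].

**Theorem 7.** *Fix a design satisfying (B1)–(B3), with $\mathbf Z$ bounded and $Z_j\equiv1$, and fix $x_j\in(0,1)$. Let $\phi(y)=y$, and let $C$ be independent of $(\mathbf U,Y)$ with $\bar G(t)=t^{-\gamma}$ for $t\ge1$, where $\gamma>0$. Let $\mathcal P$ consist of the laws satisfying (1) and (B6) with $\max_k\|\alpha_k^{(s)}\|_\infty\le1$ and $P(|Y^G|>t\mid\mathbf U)\le t^{-\kappa_0}$ for all $t>0$.*

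*With the kernel and bandwidths of Theorem 6, $\hat\alpha_j(x_j)-\alpha_j(x_j)=O_p(n^{-r})$ uniformly over $\mathcal P$. Conversely, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{P\in\mathcal P}P\{|\tilde\alpha-\alpha_j(x_j)|\ge cn^{-r}\}\ge1/4.$$

## 6 Discussion

The truncation in Yang et al. [2014] excludes two different difficulties. An infinite variance at the point of estimation rules out the usual rate. Heavy tails elsewhere can spoil SBF but not the oracle, and the slab estimator avoids them. Under the conditions of Theorems 1 and 6, estimating $G$ has no first-order effect, although the weights are unbounded.

Our results keep (A1) and (A2), so they do not cover general covariate-dependent censoring. Theorems 2 and 3 concern the transformation of Koul et al. [1981], and other transformations can have lighter tails for particular $\phi$ and $G$. Theorem 3 shows that (C2) is necessary within a family of models, not in every model. We have not derived the limit law when distant observations dominate.

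## Appendix

The proofs are written for general odd $p$, so they also prove Theorem 5. The symbol $\lesssim$ denotes inequality up to a constant. We use repeatedly that $P\{\bar H(T)\le u\}\le u$.

Let $\Gamma=-\log\bar G$, $N_i(t)=I(T_i\le t,\delta_i=0)$ and $R_i(t)=I(T_i\ge t)$. Consider the filtration that reveals all the $Y_i$ at the start and the $N_i$ as time passes. By (A1), the processes $M_i=N_i-\int R_i\,d\Gamma$ are orthogonal martingales with $d\langle M_i\rangle=R_i\,d\Gamma$. The covariates are not part of this filtration.

**Proof of Lemma 1.** Write $V=V_i$ and $R=R_{-i}$. Let $\tilde V$ be $V$ stopped at $\max_{l\ne i}T_l$. While $R\ge1$,

$$d\tilde V=\tilde V_-R^{-1}\sum_{l\ne i}dM_l.$$

So $\tilde V$ is a martingale with mean one, bounded by $n$. Also $V\le\tilde V$, with equality at $t$ when $R(t)\ge1$.

Put $\ell(k)=(k+1)/(k+2)$ and consider the process $\tilde V(t)^2\ell\{R(t+)\}$. A censoring with $k$ subjects at risk increases it by

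$$\tilde V_-^2\{(1+1/k)^2\ell(k-1)-\ell(k)\}=2\tilde V_-^2\ell(k)/k.$$

Censorings have intensity $k\,d\Gamma$, so these jumps exactly compensate the drift $-2\tilde V^2\ell(k)\,d\Gamma$. Uncensored times decrease the process. It is therefore a supermartingale. Taking left limits gives

$$E[\tilde V(t)^2\ell\{R(t)\}]\le1.$$

Since $\ell\ge1/2$, it follows that $EV(t)^2\le E\tilde V(t)^2\le2$.

Now fix $t$ and let $\mu=n\bar H(t)$. The variable $R$ is binomial with parameters $n-1$ and $\bar H(t)$, so $E[\{(R+1)(R+2)\}^{-1}]\le\mu^{-2}$. In particular $P(R=0)\le2\mu^{-2}$. By the Cauchy–Schwarz inequality,

$$0\le1-EV\le E\{\tilde VI(R=0)\}\le2/\mu,\qquad E[V\{1-\ell(R)\}]\le\sqrt2/\mu.$$

Hence

$$\tfrac12E(V-1)^2\le E\{\ell(R)(V-1)^2\}\le2-2E\{\ell(R)V\}\le(4+2\sqrt2)/\mu.$$

The bound $E(V-1)^2\le3$ follows from $EV^2\le2$ and $V\ge0$. □

**Proof of Lemma 2.** Part (a) follows from Lemma 1 and the independence of $V_1$ and the first observation.

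For (b), let $\sigma^2=E(wY^G)^2<\infty$ and $\psi(y)=\phi(y)E\{w(\mathbf U,Y)\mid Y=y\}$. Then $E\{\psi(Y)^2/\bar G(Y)\}\le\sigma^2$. Given all the $(T_i,\delta_i)$, the $\mathbf U_i$ are independent. By (A2), on $\{\delta_i=1\}$ the conditional law of $\mathbf U_i$ is that of $\mathbf U$ given $Y=T_i$. Write $\psi_i=\psi(Y_i)$ and $A_i=V_i/\bar G$. The conditional mean of $D_n(w)$ is then

$$\frac1n\sum_i\psi_i\{\delta_iA_i(T_i)-1\}+\frac1n\sum_i\psi_i\Big\{1-\frac{\delta_i}{\bar G(T_i)}\Big\}.\tag{7}$$

By Lemma 1, $D_n(w)$ differs from (7) by at most $\sqrt3\,\sigma n^{-1/2}$ in $L^2$. The second average in (7) is centred and has $L^2$ norm at most $\sigma n^{-1/2}$.

For the first average, consider $L_i(t)=\{1-N_i(t)\}A_i(t\wedge Y_i)$, which runs from 1 to $\delta_iA_i(T_i)$. With the convention $0/0=0$,

$$dL_i=A_i(t-)\Big\{-dM_i+\frac{R_i}{R_{-i}}\sum_{l\ne i}dM_l-R_iI(R_{-i}=0)\,d\Gamma\Big\}.$$

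All subjects at risk at time $t$ share the same value of $A_i(t-)$. So in $\sum_i\psi_iL_i$, the coefficient of $dM_l$ is $A_l(t-)$ times the difference between the average of the other $\psi_i$ at risk and $\psi_l$. By Jensen's inequality, the martingale part has second moment at most

$$4\sum_lE\int A_l(t-)^2R_l\psi_l^2\,d\Gamma\le8n\int\frac{E\{\psi(Y)^2I(Y\ge t)\}}{\bar G(t)}\,d\Gamma(t)\le8n\sigma^2.$$

Here we used the independence of $A_l$ and $(Y_l,C_l)$, Lemma 1, and $\int_{-\infty}^yd\Gamma/\bar G\le1/\bar G(y)$.

The drift of $L_i$ is nonpositive. Given $Y_i=y$ with $\bar H(y)>0$, its absolute value has mean $1-EV_i(y)$. By Lemma 1, the total drift divided by $n$ thus has $L^1$ norm at most

$$2E\Big\{\frac{\delta|\psi(T)|}{\bar G(T)}\omega_n^2\Big\}\le2\sigma(E\omega_n^4)^{1/2}\le2\sigma(2/n)^{1/2}.$$

Adding the four bounds proves (b). □

**Proof of Lemma 3.** Write (2) as $\mathcal Q\mathbf g=\mathbf r$, where $\mathcal Q$ is self-adjoint on $L^2[0,1]^{d(p+1)}$.

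*Invertibility.* The functions $t^kK(t)$ have bounded variation. Integration by parts in both variables therefore bounds each entry of $\hat{\mathbf Q}_{jk}-E\hat{\mathbf Q}_{jk}$, uniformly, by a constant times $h^{-2}$ times the supremum over quadrants of a weighted centred empirical measure. The weights are bounded by $4|\mathbf Z|^2$. Quadrants form a VC class and this envelope is square integrable, so the supremum is $O_p(n^{-1/2})$ (van der Vaart and Wellner [1996], Theorem 2.14.1). The same argument applies to $\hat{\mathbf Q}_j$. By (B5), all these matrices are uniformly within $o_p(1)$ of their means, and the means are bounded.

By (B1) and (B3),

$$\langle\mathbf g,(E\mathcal Q)\mathbf g\rangle\gtrsim\sum_j\int_0^1\!\!\int_0^1\Big\{\mathbf v\Big(\frac{u-x}{h_j}\Big)^{\!\top}\mathbf g_j(x)\Big\}^2\frac1{h_j}K\Big(\frac{u-x}{h_j}\Big)du\,dx\gtrsim\|\mathbf g\|_2^2,$$

because at least half of each kernel window lies in $[0,1]$. Likewise $E\hat{\mathbf Q}_j(x)$ is uniformly positive definite. So there are events $E_n$, symmetric in the observations and with $P(E_n)\to1$, on which $\mathcal Q^{-1}$, $\hat{\mathbf Q}_j(x)^{-1}$ and $\hat{\mathbf Q}_{jk}(x,u)$ have nonrandom bounds. On $E_n$, the solution of $\mathcal Q\mathbf g=\mathbf r$ satisfies

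$$|\mathbf g_j(x)|\lesssim|\mathbf r_j(x)|+\|\mathbf r\|_2.\tag{8}$$

*Weights.* Take $y_i=1$ and all other responses zero, so that $\|\mathbf r\|_1\lesssim|\mathbf Z_i|/n$. Put $\mathbf g_k=\hat{\mathbf Q}_k^{-1}\mathbf r_k+\mathbf g_k'$. Then

$$(\mathcal Q\mathbf g')_k(x)=-\sum_{l\ne k}\int\hat{\mathbf Q}_{kl}(x,u)\hat{\mathbf Q}_l(u)^{-1}\mathbf r_l(u)\,du,$$

which is uniformly $\lesssim|\mathbf Z_i|/n$. By (8), so is $\mathbf b_i=\mathbf g_j'(x_j)$.

*Bias.* Let $\mathbf g_k^*=\boldsymbol\alpha_k+h_k^s\boldsymbol\beta_k$. Define

$$e_{ik}(x)=\alpha_k(X_{ik})-\mathbf v_{ik}(x)^\top\mathbf g_k^*(x),\qquad\bar e_{ik}=\int e_{ik}K_{ik}.$$

For the responses $y_i=m(\mathbf U_i)$, the residual $\mathbf d=\mathbf r-\mathcal Q\mathbf g^*$ is

$$\mathbf d_j(x)=\frac1n\sum_i\mathbf v_{ij}(x)K_{ij}(x)Z_{ij}\Big\{Z_{ij}e_{ij}(x)+\sum_{k\ne j}Z_{ik}\bar e_{ik}\Big\}.$$

It vanishes when the $\alpha_k$ are constant.

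Put $\pi(t)=t^s-\mathbf v(t)^\top\boldsymbol\Omega_1^{-1}\boldsymbol\eta$, so that $\int\mathbf v\pi K=\mathbf 0$. Taylor's theorem gives, uniformly for $t=(X_{ik}-x)/h_k\in[-1,1]$,

$$e_{ik}(x)=h_k^s\{\alpha_k^{(s)}(x)\pi(t)/s!+o(1)\}.$$

Hence $\bar e_{ik}=O(h^s)$ always, and $\bar e_{ik}=o(h^s)$ uniformly for $X_{ik}\in[h_k,1-h_k]$.

It follows that $E\mathbf d_j(x)=O(h^s)$ uniformly in $x$. At each interior $x$ we even have $E\mathbf d_j(x)=o(h^s)$. For the first term this follows from the continuity of $q_j$ and $\int\mathbf v\pi K=\mathbf 0$. For the second it follows because the boundary strips have width $O(h)$. By (B2), the variance of $\mathbf d_j(x)$ is $O\{h^{2s}/(nh)\}$. Dominated convergence gives $|\mathbf d_j(x_j)|+\|\mathbf d\|_2=o_p(h^s)$, and (8) completes the proof. The same bounds show that the total bias is $O_p(h^s)$ uniformly over $\max_k\|\alpha_k^{(s)}\|_\infty\le1$. □

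**Proof of Lemma 4.** Set $\mathbf b_i=\mathbf 0$ off $E_n$, and let $c=n^{1/\kappa}$. Split $Y_i^G$ according to whether $\xi_i\le c$, and centre each part given $\mathbf U_i$. Conditional independence given the covariates yields

$$E\Big|\sum_i\mathbf b_i\varepsilon_i\Big|\lesssim n^{-1/2}[E\{\xi^2I(\xi\le c)\}]^{1/2}+E\{\xi I(\xi>c)\}\lesssim n^{1/\kappa-1}.$$

Let $\xi^*(u)=O(u^{-1/\kappa})$ be the upper $u$-quantile of $\xi$. Lemma 2(a) and the Hardy–Littlewood rearrangement inequality give

$$E\sum_i|\mathbf b_i||Y_i^{\hat G}-Y_i^G|\lesssim E(\xi\omega_n)\le\int_0^1\xi^*(u)\min\{1,(nu)^{-1/2}\}\,du\lesssim n^{1/\kappa-1},$$

since $1/2<1/\kappa<1$. If $P(\xi>t)=o(t^{-\kappa})$, then bounded values of $\xi$ contribute only $O(n^{-1/2})$, and both bounds become $o(n^{1/\kappa-1})$. □

**Proof of Theorem 1.** By Lemma 4 with $\kappa=\kappa_s$, the second sum in (4) is $o_p(r_n)$. The first sum equals $\hat{\mathbf Q}_j(x_j)^{-1}D_n(\mathbf w_n)$, where

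$$\mathbf w_n=h_j^{-1}(\mathbf vK)\{(X_j-x_j)/h_j\}Z_j,\qquad\hat{\mathbf Q}_j(x_j)\xrightarrow{p}q_j(x_j)\boldsymbol\Omega_1.$$

Lemma 2(a) gives $E|D_n\{\mathbf w_nI(\mathcal E_c^{\,\complement})\}|\lesssim c^{3/2}n^{-1/2}$. Lemma 2(b) gives

$$nh_j\big[E|D_n\{\mathbf w_nI(\mathcal E_c)\}|\big]^2\lesssim E\{(Z_jY^G)^2I(\mathcal E_c)\mid|X_j-x_j|\le h_j\}.$$

Letting $n\to\infty$ and then $c\to\infty$ proves (5).

By (3), it remains to study $(h_j/n)^{1/2}\sum_i\mathbf w_n(\mathbf U_i)\varepsilon_i$. Its covariance tends to $f_j(x_j)\sigma_j^2(x_j)\boldsymbol\Omega_2$, because $x_j$ is a Lebesgue point. Split $Z_jY^G$ according to $\mathcal E_c$ and centre each part given $\mathbf U$. This writes $Z_j\varepsilon$ as a variable bounded by $2c$ plus a variable whose second moment in the window is arbitrarily small for large $c$, by (C1). Lindeberg's condition follows.

For two different components, the bounded parts have normalized covariance $O(c^2h)$, by (B3). The other terms are arbitrarily small by the Cauchy–Schwarz inequality. The multivariate Lindeberg–Feller theorem gives (6) and the asymptotic independence. □

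**Proof of Theorem 2.** We use the inequality of Esseen [1968]. If $W_i$ are independent and $W_i'$ are independent copies of them, then for $\lambda>0$,

$$\sup_aP\Big(\Big|\sum_iW_i-a\Big|\le\lambda\Big)\lesssim\Big[\sum_iE\min\{(W_i-W_i')^2/\lambda^2,1\}\Big]^{-1/2},\tag{9}$$

with an absolute constant.

For an integer $c\ge2$, write $\{t:\bar H(t)\ge1/c\}=(-\infty,t_c]$. Let $(T',Y')$ be a conditionally independent copy of $(T,Y^G)$ given $\mathbf U$, and put

$$\zeta_c(x)=E\big[\min\{Z_j^2(Y^G-Y')^2,c\}\,I(T\vee T'\le t_c,\ |Z_j|\ge1/c,\ |\mathbf Z|\le c)\bigm|X_j=x\big].$$

Then $\zeta_c\uparrow2\sigma_j^2$. Almost every point is a Lebesgue point of all the $\zeta_c$. So is every continuity point, because adjoining a conditionally independent copy is continuous in total variation. Fix such an $x_j$ with $\sigma_j^2(x_j)=\infty$.

Let $\varpi_i$ be the first coordinate of $\mathbf a_i+\mathbf b_i$, and let $\mathcal J=\{i:T_i>t_c\}$. For $i\in\mathcal J$, the product form of $\hat G$ gives

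$$Y_i^{\hat G}=Y_i^\dagger\,\bar G(t_c)/\{1-\hat G(t_c)\},$$

where $Y_i^\dagger$ depends only on the observations in $\mathcal J$. Since $\bar H(t_c)>0$, the standard Kaplan–Meier bound $\sup_{t\le t_c}|\hat G-G|=O_p(n^{-1/2})$ applies (Gill [1980]). By (A3), Lemma 3 and $EV_i\le1$, we have $\sum_i|\varpi_i|(|Y_i^G|+|Y_i^{\hat G}|)=O_p(1)$. Therefore

$$\hat\alpha_j(x_j)=\sum_{i\notin\mathcal J}\varpi_iY_i^G+\sum_{i\in\mathcal J}\varpi_iY_i^\dagger+O_p(n^{-1/2}).$$

Condition on the covariates, on $\mathcal J$ and on the observations in $\mathcal J$. The second sum is then fixed, and the first has independent terms.

The first coordinate of $\boldsymbol\Omega_1^{-1}\mathbf vK$ integrates to one, so it is bounded below by a positive constant on some interval $\Delta$. By Lemma 3, with probability tending to one, $|\varpi_i|\ge k_1|Z_{ij}|/(nh_j)$ whenever

$$(X_{ij}-x_j)/h_j\in\Delta,\qquad|Z_{ij}|\ge1/c,\qquad|\mathbf Z_i|\le c.$$

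The constant $k_1>0$ does not depend on $c$.

Apply (9) conditionally, with $\lambda=(M+1)(nh_j)^{-1/2}$, and keep only these indices in the sum. As $nh_j\lambda\to\infty$, for large $n$ the $i$th term is at least $\{k_1/(nh_j\lambda)\}^2$ times the conditional mean of $\min\{Z_{ij}^2(Y_i^G-Y_i')^2,c\}$ given $\mathbf U_i$ and $T_i\vee T_i'\le t_c$. These conditional means are bounded by $c$. Chebyshev's inequality and the Lebesgue point property show that the sum in (9) is at least

$$k_1^2(M+1)^{-2}|\Delta|f_j(x_j)\zeta_c(x_j)+o_p(1).$$

The upper limit of the probability in the theorem is therefore $\lesssim(M+1)\zeta_c(x_j)^{-1/2}$. Let $c\to\infty$. □

**Proof of Corollary 1.** In (i), $E\xi^2<\infty$ implies (C2). Apply the Lebesgue differentiation theorem to $\sigma_j^2$ and to the functions $E\{(Z_jY^G)^2I(\mathcal E_c)\mid X_j=x\}$, $c\in\mathbb N$. The latter decrease to zero almost everywhere, so (C1) holds at almost every point.

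In (ii), necessity is Theorem 2. Suppose $\vartheta_j(x_j)<\infty$. The conditional moment of $(Z_jY^G)^2$ over the complement of $\mathcal E_c$ is continuous at $x_j$, by continuity in total variation. Since $\vartheta_j$ is continuous, so is the moment over $\mathcal E_c$. This gives the limit in (C1). By Jensen's inequality, $Z_j^2m(\mathbf U)^2$ is then uniformly integrable as $x\to x_j$. Its conditional law converges weakly, so its conditional mean is continuous at $x_j$. Hence $\sigma_j^2$ is continuous at $x_j$, and Theorem 1 applies. □

**Proof of Theorem 3.** The regression function is constant, and the law of $(T,\delta)$ does not depend on $\mathbf U$ near $x_1$. So (1) and (C1) hold, and sufficiency in (i) is Theorem 1.

*The weights.* Let $a_i$ and $b_i$ be the first coordinates of $\mathbf a_i$ and $\mathbf b_i$. Reproduction of constants gives $\sum(a_i+b_i)=1$ and $\sum(a_i+b_i)Z_{ik}=0$. Also $\sum a_i=1$ and $\sum a_iZ_{ik}\to E(Z_k\mid X_1=x_1)\ne0$ in probability. Thus $\sum b_i=0$, while $\sum b_iZ_{ik}$ has a nonzero limit. Since $\mathbf Z$ is bounded, there is $c_1>0$ such that, with probability tending to one, $\sum b_i^+\ge2c_1$ and $\sum b_i^-\ge2c_1$.

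Let $\mathcal H=\{i:|X_{i1}-x_1|>\rho\}$. Because $|b_i|\lesssim1/n$, the indices outside $\mathcal H$ contribute at most $c_1$ to each of these sums when $\rho$ is small. So for some $c_2>0$, with probability tending to one, at least $c_2n$ indices in $\mathcal H$ have $b_i\ge c_1/(2n)$, and at least $c_2n$ have $b_i\le-c_1/(2n)$. For large $n$, $a_i=0$ on $\mathcal H$.

*An exchange.* Given $\mathcal H$ and all the $(T_i,\delta_i)$, the covariates indexed by $\mathcal H$ are independent and identically distributed. Let $i^*$ maximize $|Y_i^{\hat G}|$ over $\mathcal H$, and draw $l$ uniformly from $\mathcal H$. Exchanging $\mathbf U_{i^*}$ and $\mathbf U_l$ preserves the law of the sample. It leaves the oracle estimator and the synthetic responses unchanged, and it permutes the weights. It therefore changes $\hat\alpha_1(x_1)$ by

$$(b_{i^*}-b_l)(Y_l^{\hat G}-Y_{i^*}^{\hat G}).\tag{10}$$

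Condition also on $l\ne i^*$ and on the unordered covariates. On the event above, $|b_{i^*}-b_l|\ge c_1/n$ with conditional probability at least $c_2^2$. Moreover $Y_l^{\hat G}=O_p(1)$, since $E|Y_1^{\hat G}|\le E|Y^G|$.

The ratio $(1-\hat G)/\bar G$, stopped at the largest observation, is a nonnegative martingale with mean one (Gill [1980]). So for $0<\beta<1$, with probability at least $1-\beta$, we have $|Y_i^{\hat G}|\ge\beta|Y_i^G|$ for all $i$.

*Conclusion.* Suppose the tail condition fails. The failure must come from $F_1$, as $Y^G$ has finite variance under $F_0$. Along a subsequence, $\max_{\mathcal H}|Y_i^G|>n^{1/\kappa_s}$ then has probability bounded away from zero. Choose $\beta$ below half of this bound. Then (10) exceeds a constant multiple of $n^{1/\kappa_s-1}=r_n$ in absolute value, with probability bounded away from zero. This contradicts (5), which would hold for both the original and the exchanged sample.

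In case (ii), for each $M$ there is a subsequence along which $\max_{\mathcal H}|Y_i^G|>Mn^{1/\kappa_s}$ with probability tending to one. Take $\beta=1/2$. Then (10) exceeds $c_1Mr_n/4$ in absolute value with probability at least $c_2^2/4$, eventually along the subsequence. As $M$ is arbitrary, tightness is impossible. □

**Proof of Theorem 4.** Conditions (B1)–(B3) hold on the box obtained by restricting the $j$th coordinate to $J$. The proof of Lemma 3 applies on this box. For large $n$ the weights $\mathbf a_i$ are unchanged, and now $|\mathbf b_i|\lesssim|\mathbf Z_i|I(X_{ij}\in J)/n$. Hence Lemma 4 holds with $\xi I(X_j\in J)$ in place of $\xi$. The proofs of Theorems 1 and 2 and of Corollary 1 use nothing else about the weights. □

**Proof of Theorem 6.** Lemma 4 with $\kappa=1/(1-r)$ shows that the second sum in (4) is $o_p(n^{-r})$. For the slab estimator, use the version in the preceding proof.

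Put $N=nh_j$, $d_n=N^{1/\kappa_0}$ and $W=|Z_jY^G|$. Then $d_n/N=N^{-\theta}$ is of order $n^{-r}$. By (D1),

$$P(W>t\mid X_j=x)\lesssim t^{-\kappa_0}\quad\text{for all }t>0\text{ and all }x\text{ near }x_j.\tag{11}$$

Fix $0<\epsilon<1$, and split $\mathbf w_n$ into three parts according to the size of $|Z_j\phi(T)|/\bar G(T)$, which equals $W$ when $\delta=1$.

- On $\{W\le\epsilon d_n\}$, Lemma 2(b) and (11) give $E|D_n|\lesssim N^{-\theta}\epsilon^{1-\kappa_0/2}$.
- On $\{W>d_n/\epsilon\}$, Lemma 2(a) and (11) give $E|D_n|\lesssim N^{-\theta}\epsilon^{\kappa_0-1}$.
- On the remaining range, use Lemma 2(a) and separate the cases $n\bar H(T)>M$ and $n\bar H(T)\le M$. By (11) and (D2), $E|D_n|\lesssim N^{-\theta}\epsilon^{-1}\{M^{-1/2}\epsilon^{-\kappa_0}+o(1)\}$.

Let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$. The first sum in (4) is thus $o_p(n^{-r})$, which proves the first assertion.

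Next, write $t_i=(X_{ij}-x_j)/h_j$ and $\boldsymbol\tau_i=d_n^{-1}(\mathbf vK)(t_i)Z_{ij}Y_i^G$. Then

$$N^\theta\sum_i\mathbf a_i\varepsilon_i=\hat{\mathbf Q}_j(x_j)^{-1}\sum_i\{\boldsymbol\tau_i-E(\boldsymbol\tau_i\mid\mathbf U_i)\}.$$

By (B2), $\sum_i\{E(\boldsymbol\tau_i\mid\mathbf U_i)-E\boldsymbol\tau_i\}=O_p(N^{1/2}/d_n)=o_p(1)$. Also $n|E\boldsymbol\tau_1|^2\lesssim nh^2/d_n^2\to0$. Finally,

$$nE\chi(\mathbf u^\top\boldsymbol\tau_1)=\int_{-1}^1f_j(x_j+h_jt)\,N\,E\big[\chi\{\mathbf u^\top\mathbf v(t)K(t)Z_jY^G/d_n\}\bigm|X_j=x_j+h_jt\big]\,dt.$$

Express the inner expectation as an integral of $\chi'$ against the two tail probabilities. By (11), the integrand is dominated by a multiple of $\min(|y|,1)|y|^{-\kappa_0}$. By (D1), the display therefore converges to $\log Ee^{\mathrm i\mathbf u^\top\mathbf S}$. Hence $\sum_i(\boldsymbol\tau_i-E\boldsymbol\tau_i)$ converges in law to $\mathbf S$, and (3) completes the proof. □

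**Proof of Theorem 7.** For the upper bound, (11) holds uniformly over $\mathcal P$. Splitting at $W=d_n$ and using Lemma 2 shows that $D_n(\mathbf w_n)$ has $L^1$ norm $\lesssim N^{-\theta}$. The same split, with conditional centring, gives this bound for $n^{-1}\sum_i\mathbf w_n(\mathbf U_i)\varepsilon_i$. The proof of Lemma 4 bounds the second sum in (4) by $O_p(n^{-\theta})$, uniformly. The bias is uniformly $O_p(h^s)$ by the last sentence of the proof of Lemma 3.

For the lower bound, let $h=n^{-\theta/(s+\theta)}$ and $N=nh$, so that $h^s=N^{-\theta}=n^{-r}$. Define $t_n$ by $t_n^{1+\gamma}=N^{1/\kappa_0}$. Take a smooth function $b$ supported on $[-1,1]$ with $0\le b\le1$ and $b(0)=1$. For $k=1,2$, let $P_k$ be the law under which, given $\mathbf U$, $Y=kt_n$ with probability

$$\rho h^st_n^{-1}b\{(X_j-x_j)/h\},$$

and $Y=0$ otherwise.

Under $P_k$, $\alpha_j(x)=k\rho h^sb\{(x-x_j)/h\}$ and the other coefficient functions vanish. The only nonzero value of $Y^G$ is $k^{1+\gamma}N^{1/\kappa_0}$, and its conditional probability is at most $\rho/N$. So both laws belong to $\mathcal P$ for small $\rho$.

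Couple the two models through the same $\mathbf U$, $C$ and event $\{Y\ne0\}$. An observation then differs between them only if $Y\ne0$ and $C\ge t_n$, which has probability $\lesssim h\rho/N=\rho/n$. For small $\rho$, the two samples are therefore within $1/2$ in total variation. The two values of $\alpha_j(x_j)$ differ by $\rho n^{-r}$. Le Cam's two-point bound gives the result with $c=\rho/2$. □
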